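\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\du}[1]{\boldsymbol{d}^{#1}}
\newcommand{\dm}{\mathbf{d}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\Rw}{\boldsymbol{R}}
\newcommand{\Q}{\boldsymbol{Q}}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\subsubsect}[1]{\medskip\noindent{\bf #1.}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{\bf Time Inconsistent Discounting and Self-Trust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent whose discount function changes with age may abandon good plans. The usual advice is that it should play a sub-game perfect equilibrium against its future selves. We determine the worst-case regret of this advice exactly, for every summable age-dependent discount function. However the equilibrium is chosen, it equals the worst-case regret of an agent that ignores the problem. We then show that a very small change to the game gives a remedy. Suppose the agent assigns probability $\epsilon$ to the hypothesis that it nearly always keeps to a plan until the plan is first broken. Then in every environment and every equilibrium its regret is within a logarithmic factor of the damage that a single self can do, even when the hypothesis is false. For quasi-hyperbolic discounting with present bias $\beta$ and horizon $H$, the worst-case regret falls from about $\beta(1-\beta)H$ to about $(1-\beta)\ln(H/\epsilon)$. Both expressions are asymptotically exact.
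\end{abstract}

\tableofcontents
\newpage

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

An agent that makes a plan relies on its later selves to carry it out; but what should it do if they cannot be relied on? In the discounted utility model \cite{Sam37} each self maximises a weighted sum of future rewards. Unless the weights have a special form the selves disagree, and plans are abandoned \cite{Str55}.

The standard answer is to regard the selves as players in a game and to follow a sub-game perfect equilibrium \cite{Str55,Pol68,PY73}. Lattimore and Hutter \cite{LH11,LH14} developed this view for arbitrary environments and for discount functions that depend on age. They characterised time consistency, bounded the regret of a naive agent that simply replans at each step, and proved that equilibria exist. They gave no general bound on the regret of an equilibrium, and they drew attention to the problem of choosing between equilibria. So two questions remain. How much does time inconsistency cost? And what can an agent do about it?

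We answer the first question with a formula. Think of the discount vectors of the selves as points, each defined up to scale. The worst-case regret of the naive agent is the length $\Lambda$ of a closed tour that visits these points in order of age. The worst-case regret of an equilibrium is the length of the same tour taken backwards, so it is also $\Lambda$. This is true even if the best Nash equilibrium is selected in each environment. No rule for choosing between equilibria can therefore improve the guarantee.

Our main theorem answers the second question. The agent adopts a plan and believes that with some tiny probability $\epsilon$ its resolve is firm. Firm resolve means that almost every self follows the plan automatically, until one of them breaks it. A self that is not acting automatically maximises its own discounted reward as before. We prove that \emph{every} equilibrium of this game, in \emph{every} environment, has regret $O(\Delta\ln(N/\epsilon))$. Here $N$ is an effective horizon and $\Delta$ is the most damage that one self can do. The bound holds when the resolve is in fact not firm, so that no self is ever constrained. No change to the game that has probability $\epsilon$ can guarantee less than $(1-\epsilon)\Delta$.

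The gap between $\Lambda$ and $\Delta$ can be very large. Under quasi-hyperbolic discounting \cite{PP68,Lai97}, the most widely used model of present bias, $\Lambda$ is a constant fraction of all the reward available in a lifetime, while $\Delta$ is less than the reward of one time-step.

Previous work on the cost of time inconsistency has concentrated on present bias. O'Donoghue and Rabin \cite{OR99} showed that foresight can hurt as well as help. On task graphs a naive agent can pay exponentially too much \cite{KO14}, and an equilibrium agent can collect exponentially too little \cite{KOR16}. The latter paper notes that the two agents exchange roles when costs are replaced by rewards. Our formula rests on the same symmetry, which turns out to hold for every discount function. The commitment devices of \cite{KOR16} modify the environment, while we leave it unchanged. Our worst-case environments are centipede games \cite{Ros81}, closely related to the money pump of \cite{Rab00}. The computation of equilibria under age-dependent discounting is studied in \cite{GHM23}.

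The idea behind the main theorem has two sources. Ainslie \cite{Ain92} argued that personal rules work because a lapse sets a precedent, and B\'enabou and Tirole \cite{BT04} modelled this as self-reputation, in a two-period problem where the agent forgets its past motives. In game theory it is well known that a small probability of a committed type can sustain cooperation \cite{KMRW82}, including in centipede games \cite{Aum92,MP92}. Our logarithm comes from a posterior growth argument of the kind used by Fudenberg and Levine \cite{FL89}. Those reputation results concern players who move many times. Here each player moves once, and any self with a real choice knows that it is not itself committed. We know of no earlier welfare guarantee from self-reputation that covers all equilibria in all environments.

Section 2 sets up the notation and defines $\Delta$ and $\Lambda$, and Section 3 evaluates them for common discount functions. The exact cost of time inconsistency is found in Section 4. Section 5 introduces the self-trust game and gives the main theorem with its lower bounds. Section 6 discusses the assumptions and what remains open.

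%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and Problem Setup}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We use the setting of \cite{LH11}. At time $k$ the agent has seen a history $h=h_{<k}=a_1o_1\cdots a_{k-1}o_{k-1}$ of actions and observations. It takes an action $a$, receives a reward $r(h,a)$ and observes $o$ with probability $\mu(o|h,a)$. The pair $(r,\mu)$ is the \emph{environment}. It need not be Markov.

\begin{assumption}
The sets of actions and observations are finite, and all rewards lie in $[0,1]$.
\end{assumption}

\begin{definition}[Policies and Plans]
A \emph{policy} $\sigma$ gives a distribution $\sigma(\cdot|h)$ over actions for each history. A \emph{plan} $\pi$ is a deterministic policy. We write $\Rw^\sigma(h_{<k})\in[0,1]^\infty$ for the sequence of expected rewards when $\sigma$ is followed from $h_{<k}$, with the coordinates $t<k$ set to zero. We abbreviate $\Rw^\sigma:=\Rw^\sigma(h_{<1})$.
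\end{definition}

\begin{definition}[Discount Matrix]
A \emph{discount matrix} $\dm$ consists of vectors $\du{k}\in[0,1]^\infty$, $k\ge1$, with $d^k_t=0$ for $t<k$ and $0<\sum_t d^k_t<\infty$. The agent at time $k$, called \emph{self} $k$, values a reward sequence $x$ at $\du{k}\cdot x=\sum_t d^k_tx_t$.
\end{definition}

\begin{definition}[Regret]
A \emph{criterion} is a summable sequence $\w$ of non-negative numbers. The \emph{regret} of a policy $\sigma$ is $\sup_\pi \w\cdot(\Rw^\pi-\Rw^\sigma)$, where $\pi$ ranges over plans.
\end{definition}

The regret considered in \cite{LH11} is the case $\w=\du{1}$. Other criteria represent a later self, an average of selves, or the designer of the agent.

\begin{definition}[Naive and Equilibrium Policies]
A \emph{naive} policy takes, at each $h_{<k}$, the first action of some plan $\pi$ maximising $\du{k}\cdot\Rw^\pi(h_{<k})$. A policy $\sigma$ is a \emph{Nash equilibrium} if for no $k$ can $\du{k}\cdot\Rw^\sigma$ be increased by changing $\sigma$ at time $k$ only. It is a \emph{sub-game perfect equilibrium} if the same is true of $\du{k}\cdot\Rw^\sigma(h_{<k})$ for every $h_{<k}$.
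\end{definition}

Naive policies are called mixed policies in \cite{LH11}. Optimal plans and sub-game perfect equilibria exist for summable discount vectors \cite{LH11}.

We need two measures of disagreement. Both allow each $\du{k}$ to be rescaled, since this does not alter the preferences of self $k$.

\begin{definition}[Radius]\label{def_radius}
The \emph{distance} of self $k$ from $\w$, and the \emph{radius} of $\dm$ about $\w$, are
\[
\Delta_k:=\min_{\lambda\ge0}\sum_{t\ge k}|w_t-\lambda d^k_t|,\qquad \Delta:=\sup_k\Delta_k .
\]
\end{definition}

The distance bounds the damage done by one decision. If $x,y\in[0,1]^\infty$ agree before time $k$, then
\begin{equation}\label{eq_one}
\du{k}\cdot y\ge\du{k}\cdot x\quad\Longrightarrow\quad \w\cdot(x-y)\le\Delta_k ,
\end{equation}
because the hypothesis gives $\w\cdot(x-y)\le(\w-\lambda\du{k})\cdot(x-y)$ for every $\lambda\ge0$.

\begin{definition}[Tour Length]\label{def_tour}
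For real numbers $u_0,\dots,u_m$ let
\[
\cyc(u_0,\dots,u_m):=\tfrac12\big(|u_0-u_1|+\dots+|u_{m-1}-u_m|+|u_m-u_0|\big).
\]
The \emph{tour length} of $\dm$ about $\w$ is
\[
\Lambda:=\inf_{\lambda_1,\lambda_2,\ldots\ge0}\ \sum_{t=1}^\infty\cyc\big(w_t,\ \lambda_1d^1_t,\ \lambda_2d^2_t,\ \dots,\ \lambda_td^t_t\big).
\]
\end{definition}

The $t$th term follows the weight given to the reward at time $t$ through all the selves that can influence it. The triangle inequality gives $\Delta\le\Lambda\le\sum_k\Delta_k$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Throughout this section $\w=\du{1}$. For $\gamma\in(0,1)$ we write $H:=1/(1-\gamma)$. The calculations are in the appendix.

\subsubsect{Geometric}
$d^k_t=\gamma^{t-k}$. Every $\du{k}$ is proportional to a tail of $\du{1}$, so $\Delta=\Lambda=0$.

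\subsubsect{Quasi-Hyperbolic}
$d^k_k=1$ and $d^k_t=\beta\gamma^{t-k}$ for $t>k$, where $\beta\in(0,1)$. Here
\[
\Delta_k\le(1-\beta)\gamma^{k-1},\qquad \Lambda=\beta(1-\beta)\gamma^2H .
\]
As the agent becomes more patient the radius stays bounded and the tour length grows linearly.

\subsubsect{Rounded Geometric}
$d^k_t=\gamma^{t-k}$ if $t-k$ is even and $d^k_t=(1-\delta)\gamma^{t-k}$ if it is odd. Then $\Delta\le\delta H$ and $\Lambda\ge H/2-1/\delta$. A relative error of $\delta=H^{-1/2}$ thus gives a radius of at most $\sqrt H$, but a tour length of order $H$.

\subsubsect{Hyperbolic}
$d^k_t=f_{t-k}$, where $f_i=(1+\kappa i)^{-p}$ with $\kappa\ge1$ and $p>1$. Then
\begin{equation}\label{eq_hyp}
\Lambda=\sum_{m\ge2}\big(f_m-f_{\lfloor m/2\rfloor}f_{\lceil m/2\rceil}\big).
\end{equation}

\subsubsect{Constant Horizon}
$d^k_t=1$ for $k\le t<k+m$ and $d^k_t=0$ otherwise. Then $\Delta=\lfloor m/2\rfloor$ and $\Lambda=m-1$. In this case one self can do about half as much damage as all of them together.

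\medskip
To see how small disagreements add up, give a quasi-hyperbolic agent the following choice at each of the times $2,4,\dots,2n$. It may take a reward $z$ at once, or wait one step for a reward of $1$, where $\beta\gamma<z<\gamma$. All other rewards are zero. The first self would like to wait on every occasion. The last self with a choice takes $z$, whatever has happened before. The previous one then has no influence on it and also takes $z$, and so on. Every sub-game perfect equilibrium therefore has regret $\beta(\gamma-z)\sum_{i=1}^n\gamma^{2i-1}$, which is of order $H$ if $n\ge H$ and $z$ is fixed.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Theorems}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Our first theorem says that the tour length is exactly the price of time inconsistency, whether or not the agent is aware of the problem.

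\begin{theorem}[Price of Time Inconsistency]\label{thm_price}
Let $\dm$ be a discount matrix and $\w$ a criterion.
\begin{enumerate}
\item In every environment, all naive policies and all sub-game perfect equilibria have regret at most $\Lambda$.
\item Let $c<\Lambda$. There is a deterministic environment with two actions in which all naive policies have regret greater than $c$. There is another in which all Nash equilibria, and hence all sub-game perfect equilibria, have regret greater than $c$.
\end{enumerate}
\end{theorem}

Take $\w=\du{1}$. Since $\Delta\le\Lambda\le\sum_k\Delta_k$, the price is zero if and only if, for each $k$, the tail of $\du{1}$ from time $k$ is a multiple of $\du{k}$. When no tail vanishes this is the condition for time consistency in \cite{LH11}. Choosing all $\lambda_k=1$ gives $\Lambda\le\sum_k\sum_{t>k}|d^k_t-d^{k+1}_t|$. This is a continuity bound of the kind stated there for naive policies, and it now applies to equilibria too.

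The proof reduces both agents to a sequence of trades, in which each self exchanges the reward sequence it is handed for one that it likes at least as much.

\begin{definition}[Chain]
A list $x^0,\dots,x^n\in[0,1]^\infty$ is \emph{nested} if $x^k$ and $x^{k-1}$ agree before time $k$ for each $1\le k\le n$. It is a \emph{chain} if also $\du{k}\cdot x^k\ge\du{k}\cdot x^{k-1}$ for each $k$, and a \emph{strict chain} if all these inequalities are strict. Its \emph{loss} is $\w\cdot(x^0-x^n)$.
\end{definition}

We use Lagrange duality in the following form \cite[Section 8.6]{Lue69}. Let $F,G_1,\dots,G_n$ be bounded affine functions on a convex set $X$, and suppose some point has all $G_k>0$. Then
\begin{equation}\label{eq_lag}
\sup\{F: G_1,\dots,G_n\ge0\}=\inf_{\lambda\ge0}\ \sup_X\Big(F+\sum_k\lambda_kG_k\Big).
\end{equation}
Mixing with that point shows that the left side is unchanged if the constraints are made strict.

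\begin{lemma}\label{lem_chain}
The supremum of the loss over all chains of all lengths is $\Lambda$. The same is true for strict chains.
\end{lemma}

\begin{proof}
Fix $n$. Apply (\ref{eq_lag}) with $X$ the set of nested lists, $F$ the loss and $G_k=\du{k}\cdot(x^k-x^{k-1})$. The list $x^k_t=\min\{k,t\}/n$ has all $G_k>0$.

The Lagrangian separates over $t$. Put $m=\min\{n,t\}$ and $u_k=\lambda_kd^k_t$. The variables $x^0_t,\dots,x^m_t$ range freely over $[0,1]$, and $x^k_t=x^m_t$ for $k>m$. The coefficients of the free variables are
\[
w_t-u_1,\quad u_1-u_2,\quad\dots,\quad u_{m-1}-u_m,\quad u_m-w_t .
\]
The maximum is the sum of the positive coefficients. As the coefficients add to zero, this is $\cyc(w_t,u_1,\dots,u_m)$. So the supremum of the loss over chains of length $n$, strict or not, is
\[
\Lambda_n:=\inf_{\lambda_1,\dots,\lambda_n\ge0}\sum_t\cyc\big(w_t,\lambda_1d^1_t,\dots,\lambda_md^m_t\big),\qquad m=\min\{n,t\}.
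\]
Removing points from a tour cannot lengthen it, so $\Lambda_n\le\Lambda$. Conversely, extend $\lambda_1,\dots,\lambda_n$ by zeros. For $t>n$ this increases the $t$th term by $\min\{\lambda_nd^n_t,w_t\}\le w_t$, and the other terms do not change. Hence $\Lambda\le\Lambda_n+\sum_{t>n}w_t$, and $\Lambda_n\to\Lambda$.
\end{proof}

\begin{definition}[Comb]
The \emph{comb} of a nested list $x^0,\dots,x^n$ is the following deterministic environment, with actions \texttt{go} and \texttt{stop}. If the first \texttt{stop} occurs at a time $k\le n$ then the whole reward sequence is $x^{k-1}$. Otherwise it is $x^n$.
\end{definition}

This is a valid environment. After $t\le n$ uses of \texttt{go} the possible outcomes are $x^t,\dots,x^n$, and these agree up to and including time $t$.

\begin{proof}[Proof of Theorem \ref{thm_price}]
\emph{Part 1.} Fix a plan $\pi$ and a naive policy $\nu$. Put $\pi^0=\pi$. For $k\ge1$ let $\pi^k$ follow $\nu$ before time $k$ and then switch to the optimal plan chosen by self $k$ at the history reached. Thus $\pi^k$ agrees with $\nu$ up to and including time $k$. The policies $\pi^k$ and $\pi^{k-1}$ agree before time $k$, and from then on $\pi^k$ is optimal for self $k$. So the sequences $x^k=\Rw^{\pi^k}$ form a chain, and Lemma \ref{lem_chain} gives $\w\cdot(\Rw^\pi-\Rw^{\pi^n})\le\Lambda$. The first $n$ coordinates of $\Rw^{\pi^n}$ and $\Rw^\nu$ agree. Letting $n\to\infty$ gives $\w\cdot(\Rw^\pi-\Rw^\nu)\le\Lambda$.

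Now let $\sigma$ be a sub-game perfect equilibrium. Let $y^k$ be the expected reward sequence from following $\pi$ for $k$ steps and $\sigma$ afterwards. The policies defining $y^{k-1}$ and $y^k$ differ only at time $k$, where the first plays an optimal action for self $k$. Therefore $\du{k}\cdot y^{k-1}\ge\du{k}\cdot y^k$. The complementary sequences $x^k=\mathbf 1-y^k$ form a chain, with loss $\w\cdot(y^n-\Rw^\sigma)$. Letting $n\to\infty$ gives $\w\cdot(\Rw^\pi-\Rw^\sigma)\le\Lambda$.

\emph{Part 2.} Choose a strict chain $x^0,\dots,x^n$ with loss greater than $c$. In its comb a naive self $k\le n$ never makes the first \texttt{stop}, because that yields $x^{k-1}$ when the strictly better $x^k$ is available. The outcome is $x^n$, although $x^0$ was possible.

For equilibria use the comb of $y^k=\mathbf 1-x^k$, where self $k$ strictly prefers $y^{k-1}$ to $y^k$. Given a Nash equilibrium, let $k$ be the largest index such that outcome $y^k$ has positive probability. If $k\ge1$, then with positive probability self $k$ is reached before any \texttt{stop} and plays \texttt{go}, after which the outcome is certainly $y^k$. It would gain by stopping instead. Hence $k=0$, and the regret is at least $\w\cdot(y^n-y^0)=\w\cdot(x^0-x^n)>c$.
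\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Game Theoretic Approach}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Can an agent do better while each self still pursues its own interest? By Theorem \ref{thm_price} the game itself has to change. We change it only on an event of small probability.

\begin{definition}[Self-Trust Game]\label{def_game}
Fix a plan $\pi$ and $\epsilon,\eta\in(0,1)$. An action other than $\pi(h)$ at history $h$ is a \emph{breach}.
\begin{enumerate}
\item A hidden bit $\theta$ is drawn at the start. With probability $\epsilon$ it is $1$, and we say the resolve is \emph{firm}.
\item While $\theta=0$ every self is \emph{free}. While $\theta=1$ each self is independently free with probability $\eta$, and otherwise \emph{bound}.
\item A bound self plays $\pi(h)$. A free self may play any action. It knows the history and that it is free. It does not observe $\theta$, or which earlier selves were free.
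\item After a breach, $\theta=0$ forever. In the game \emph{with renewal}, $\theta$ is instead drawn afresh after every breach, again being $1$ with probability $\epsilon$.
\end{enumerate}
\end{definition}

The rewards and discount vectors are unchanged. The purpose of $\eta$ is to stop a self from concluding, merely because it is free, that $\theta=0$.

Let the free selves use a policy $\sigma$, and write $q(h):=1-\sigma(\pi(h)|h)$ for the probability that a free self breaches at $h$. Suppose the plan has been followed at the histories $h_1,\dots,h_m$ since $\theta$ was last drawn, leading to $h$. By Bayes' rule, a free self at $h$ believes that $\theta=1$ with probability
\begin{equation}\label{eq_belief}
\rho(h):=\frac{\epsilon\eta\prod_i(1-\eta q(h_i))}{\epsilon\eta\prod_i(1-\eta q(h_i))+(1-\epsilon)\prod_i(1-q(h_i))}\ \ge\ \epsilon\eta .
\end{equation}
We call such histories \emph{live}. With renewal all histories are live. Without renewal the live histories are those containing no breach, and $\rho(h):=0$ at the others.

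Let $\Rw_\theta(h)$ be the expected reward sequence from $h$ when the bit is currently $\theta$ and it has not yet been decided whether the current self is free. Let $\Q_\theta(h,a)$ be the expected reward sequence when action $a$ is taken. If $a$ is a breach then $\Q_0(h,a)=\Q_1(h,a)$. Without renewal we have $\Rw_0(h)=\Rw^\sigma(h)$, the rewards of an agent that is never bound.

\begin{definition}[Self-Trust Equilibrium]
A policy $\sigma$ is a \emph{self-trust equilibrium} if, at every $h=h_{<k}$, it gives positive probability only to actions $a$ that maximise
\[
\du{k}\cdot\big[(1-\rho(h))\,\Q_0(h,a)+\rho(h)\,\Q_1(h,a)\big].
\]
\end{definition}

This is a perfect Bayesian equilibrium, and for $\epsilon=0$ it would be a sub-game perfect equilibrium of the original game. We can now state the main theorem.

\begin{theorem}[Self-Trust]\label{thm_main}
Fix an environment, a discount matrix, a plan $\pi$ and $\epsilon,\eta\in(0,1)$. With or without renewal, a self-trust equilibrium exists, and every self-trust equilibrium has the following property. For every criterion $\w$, every live history $h=h_{<j}$, both values of $\theta$ and all $n\ge j$,
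\[
\w\cdot\big(\Rw^\pi(h)-\Rw_\theta(h)\big)\ \le\ \Big(1+\frac{1}{1-\eta}\ln\frac1{\epsilon\eta}\Big)\sup_{k\ge j}\Delta_k+\eta\sum_{k=j}^{n-1}\Delta_k+\sum_{t\ge n}w_t .
\]
\end{theorem}

Suppose $\Delta>0$, and choose an effective horizon $N\ge2$ with $\sum_{t>N}w_t\le\Delta$. Let $\pi$ be optimal for $\w$, and take $\eta=1/N$ and $n=N+1$. Then every self-trust equilibrium $\sigma$ without renewal, used as an ordinary policy in the original environment, has regret at most
\begin{equation}\label{eq_simple}
\Delta\,\big(3+2\ln(N/\epsilon)\big).
\end{equation}
The tour length has been replaced by the radius, at the cost of a logarithm. The plan need not be supplied from outside. If the first self may name the plan before $\theta$ is drawn, it can secure this bound for $\w=\du{1}$ by naming an optimal one.

The equilibria do not depend on $\w$, so the theorem can be applied to all selves at once.

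\begin{corollary}[Quasi-Hyperbolic Discounting]\label{cor_qh}
Let $\dm$ be quasi-hyperbolic, let $\eta=1/H$, and let $\pi$ be optimal at every history for geometric discounting with rate $\gamma$. In every self-trust equilibrium, at every live history $h_{<j}$ and for both values of $\theta$,
\[
\max_{\pi'}\du{j}\cdot\Rw^{\pi'}(h_{<j})-\du{j}\cdot\Rw_\theta(h_{<j})\ \le\ (1-\beta)\Big(3+\frac1\gamma\ln\frac H\epsilon\Big).
\]
\end{corollary}

\begin{proof}
Take $\w=\du{j}$. Then $\Delta_j=0$, and the choice $\lambda=\gamma^{k-j}$ gives $\Delta_k\le(1-\beta)\gamma^{k-j}$ for $k>j$. Letting $n\to\infty$ in Theorem \ref{thm_main} bounds the loss relative to $\pi$ by $(1-\beta)(2+\gamma^{-1}\ln(H/\epsilon))$. Finally $\du{j}\cdot x=\beta\sum_{t\ge j}\gamma^{t-j}x_t+(1-\beta)x_j$, so $\pi$ is within $1-\beta$ of optimal for self $j$.
\end{proof}

With renewal, then, every self at every history gets within $O(\ln(H/\epsilon))$ of what it could obtain by dictating the entire future. In the original game the first self can lose almost $\beta(1-\beta)\gamma^2H$ in every equilibrium.

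The idea of the proof is as follows. A breach costs at most $\Delta$ more than what the breaching self expected from keeping to the plan. These costs can pile up only through selves that expect further breaches, that is, through selves who think it likely that $\theta=0$. But if such a self is itself likely to breach, then seeing the plan kept is strong evidence that $\theta=1$. The belief starts at no less than $\epsilon\eta$ and cannot pass $1$, so this can happen only logarithmically often along any path.

\begin{proof}[Proof of Theorem \ref{thm_main}]
Existence is proved in the appendix. Fix an equilibrium, and write $D:=\sup_{k\ge j}\Delta_k$. For live $h$ define
\[
L_\theta(h):=\w\cdot\big(\Rw^\pi(h)-\Rw_\theta(h)\big),\qquad M(h):=\max\{L_0(h)-D,\ L_1(h)\}.
\]
We show by backward induction that, for all live $h=h_{<k}$ with $j\le k\le n$,
\begin{equation}\label{eq_claim}
M(h)\le\frac{D}{1-\eta}\ln\frac1{\rho(h)}+\eta\sum_{i=k}^{n-1}\Delta_i+\sum_{t\ge n}w_t .
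\end{equation}
The theorem follows, since $L_\theta\le M+D$ and $\rho\ge\epsilon\eta$. For $k=n$ the claim holds because rewards lie in $[0,1]$.

Let $k<n$, and write $q=q(h)$ and $\rho=\rho(h)$. The histories $h\pi(h)o$ are live and share a common belief $\rho'$. By (\ref{eq_belief}),
\begin{equation}\label{eq_update}
\frac{\rho}{\rho'}=\rho+(1-\rho)\frac{1-q}{1-\eta q}=1-\frac{(1-\eta)q(1-\rho)}{1-\eta q}\le1-(1-\eta)q(1-\rho).
\end{equation}
Taking logarithms gives
\begin{equation}\label{eq_log}
q(1-\rho)\le\frac1{1-\eta}\ln\frac{\rho'}{\rho}.
\end{equation}

Let $M':=\max_oM(h\pi(h)o)$. The loss from keeping to the plan at $h$ is
\[
F_\theta:=\w\cdot\big(\Rw^\pi(h)-\Q_\theta(h,\pi(h))\big)=\sum_o\mu(o|h,\pi(h))\,L_\theta(h\pi(h)o),
\]
because the immediate rewards cancel. Hence $F_0\le M'+D$ and $F_1\le M'$.

Suppose a breach $a$ has positive probability under $\sigma(\cdot|h)$. Its reward sequence $y=\Q_0(h,a)=\Q_1(h,a)$ does not depend on $\theta$. In equilibrium, self $k$ likes $y$ at least as much as $x=(1-\rho)\Q_0(h,\pi(h))+\rho\,\Q_1(h,\pi(h))$. By (\ref{eq_one}),
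\[
\w\cdot\big(\Rw^\pi(h)-y\big)\le(1-\rho)F_0+\rho F_1+\Delta_k\le M'+(1-\rho)D+\Delta_k .
\]
A breach occurs with probability $q$ if $\theta=0$, and with probability $\eta q$ if $\theta=1$. Using $\Delta_k\le D$ in the first case, we obtain
\begin{align*}
L_0(h)&\le(1-q)(M'+D)+q\big(M'+(1-\rho)D+D\big)\\
&=M'+D+q(1-\rho)D,\\
L_1(h)&\le(1-\eta q)M'+\eta q\big(M'+(1-\rho)D+\Delta_k\big)\\
&\le M'+q(1-\rho)D+\eta\Delta_k .
\end{align*}
Therefore $M(h)\le M'+q(1-\rho)D+\eta\Delta_k$. Substituting (\ref{eq_log}) and the induction hypothesis for $M'$ gives (\ref{eq_claim}).
\end{proof}

Could some other small change to the game do much better? To make this precise we use a class of games modelled on the elaborations of \cite{KM97}.

\begin{definition}[Perturbation]
In an \emph{$\epsilon$-perturbation}, a hidden random variable $\omega$ is drawn at the start. Each self receives a signal, depending on $\omega$ and the history, which tells it at least whether it is free. Selves that are not free follow any prescribed rule. On some event of probability at least $1-\epsilon$, all selves are free at all histories. In an \emph{equilibrium}, no self can increase its expected value by changing what it does when free. The regret of an equilibrium is computed from its expected rewards, averaged over $\omega$.
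\end{definition}

The self-trust game without renewal is an $\epsilon$-perturbation. The next result shows that, for every discount matrix, (\ref{eq_simple}) is the best possible guarantee up to its logarithmic factor.

\begin{proposition}\label{prop_radius}
For every $\dm$, $\w$ and $0\le c<\Delta$, there is an environment in which every equilibrium of every $\epsilon$-perturbation has regret at least $(1-\epsilon)c$.
\end{proposition}

\begin{proof}
Choose $k$ with $\Delta_k>c$. Apply (\ref{eq_lag}) to the pairs $x,y\in[0,1]^\infty$ that agree before time $k$, with $F=\w\cdot(x-y)$ and $G_1=\du{k}\cdot(y-x)$. The right side is $\Delta_k$, so some pair has $F>c$ and $G_1>0$. Let the action at time $k$ select between $x$ and $y$, and let no other action matter. Self $k$ selects $y$ whenever it is free.
\end{proof}

The logarithm is needed as well. For quasi-hyperbolic discounting even the leading constant in Corollary \ref{cor_qh} is correct.

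\begin{theorem}[Tightness]\label{thm_lower}
Let $\dm$ be quasi-hyperbolic with $\beta$ fixed, and let $\w=\du{1}$. Let $H\to\infty$, with $\epsilon=\epsilon(H)\le1/2$ and $\ln(1/\epsilon)=o(H)$.
\begin{enumerate}
\item There are environments in which, for an optimal plan and any $\eta$, every self-trust equilibrium $\sigma$ has regret at least $(1-o(1))(1-\beta)\ln(H/\epsilon)$.
\item There are environments in which every equilibrium of every $\epsilon$-perturbation has regret at least $(1-o(1))(1-\beta)\ln(1/\epsilon)-2$.
\end{enumerate}
\end{theorem}

So if $\epsilon\le1/H$, no perturbation improves on self-trust by more than a factor $2+o(1)$. This holds even if the perturbation is designed for the environment and its best equilibrium is played. If moreover $\ln H=o(\ln(1/\epsilon))$, the factor is $1+o(1)$. The proof, given in the appendix, uses a comb in which each step of patience earns only a little.

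The argument for Theorem \ref{thm_main} also gives multiplicative guarantees. Consider the present-biased agent of \cite{KOR16}, which lives for $T$ steps and is judged by its total reward. In our notation $d^k_k=1$, $d^k_t=\beta$ for $k<t\le T$, $w_t=1$ for $t\le T$, and all other entries are zero. It is shown in \cite{KOR16} that a sub-game perfect equilibrium may collect an exponentially small fraction of the optimal reward. With self-trust the fraction is at worst polynomially small.

\begin{proposition}\label{prop_ratio}
In this setting let $T\ge\max\{2,1/\beta\}$, $\eta=1/T$ and $\alpha=(1-\beta)/(1-\eta)$. For any environment and plan $\pi$, every self-trust equilibrium $\sigma$ without renewal satisfies
\[
\w\cdot\Rw^\sigma\ \ge\ \frac\beta4\Big(\frac\epsilon T\Big)^{\alpha}\,\w\cdot\Rw^\pi .
\]
\end{proposition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
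%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsubsect{Summary}
Time inconsistency does harm in two ways. Each self disagrees with the criterion, which is measured by the radius $\Delta$. The disagreements of successive selves can also accumulate, which is measured by the tour length $\Lambda$. Theorem \ref{thm_price} shows that neither foresight nor a careful choice of equilibrium prevents the accumulation. Theorem \ref{thm_main} shows that a very small amount of self-trust reduces it to a logarithmic factor. Since the guarantee covers all equilibria, the selves need not agree on a good one in order to obtain it. The disagreement itself cannot be removed (Proposition \ref{prop_radius}). Self-trust is therefore valuable for quasi-hyperbolic discounting and for rounding errors, but offers little in the worst case to an agent with a constant horizon.

\subsubsect{Assumptions}
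Some features of the model deserve comment.
\begin{enumerate}
\item It matters that a breach ends the resolve. Suppose bound selves kept to the plan regardless of the past. In the environment at the end of Section 3 it would then be an equilibrium for every free self to take $z$, since no action would affect later behaviour.
\item The agent remembers its actions, but not whether it could have acted otherwise. A similar forgetting of motives is the basis of \cite{BT04}.
\item Discount vectors are assumed summable. The weaker condition in \cite{LH11}, that the expected remaining value of each fixed policy tends to zero, does not ensure that optimal plans exist. For example, it holds without discounting when the only reward is $t/(t+1)$ for stopping at time $t$.
\end{enumerate}

\subsubsect{Open Questions}
For constant $\epsilon$, the term $\ln H$ is necessary in the self-trust game, but we do not know whether a more elaborate perturbation can reduce it in all equilibria. Our existence proof uses a fixed point theorem, and we have not given an efficient way to compute or learn a self-trust equilibrium.

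%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Technical Proofs}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{proof}[Proof of existence in Theorem \ref{thm_main}]
We use the following theorem \cite{Gli52}. A correspondence from a non-empty compact convex subset of a locally convex Hausdorff space to itself has a fixed point, provided its graph is closed and its values are non-empty and convex.

The set of policies is a countable product of simplices, which is compact and convex in the product topology. Each $\rho(h)$ is continuous in $\sigma$, because the denominator of (\ref{eq_belief}) is at least $\epsilon\eta(1-\eta)^m$. Each coordinate of $\Q_\theta(h,a)$ is a polynomial in finitely many coordinates of $\sigma$ and lies in $[0,1]$. Since $\du{k}$ is summable, $\du{k}\cdot\Q_\theta(h,a)$ is continuous too. Map $\sigma$ to the set of policies that, at every history, use only actions that are optimal for the $\rho$ and $\Q_\theta$ generated by $\sigma$. The values are non-empty and convex, and the graph is closed by continuity. A fixed point is a self-trust equilibrium.
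\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
\emph{The environment.} Let $K=\ln(H/\epsilon)$, so that $K\to\infty$ and $K=o(H)$. Put $n=\lceil\max\{H/K,\sqrt{HK}\}\rceil$. Then $n=o(H)$ and $K=o(n)$. Let $\ell=K-3\ln K$ for Part 1 and $\ell=\ln(1/\epsilon)$ for Part 2. For large $H$ we have $0<\ell\le K$ in both cases. Define
\[
u=1-e^{-\ell/n},\qquad B=(1-\beta)\gamma^n .
\]
Then $un\le\ell$, $un=(1-o(1))\ell$ and $B=(1-o(1))(1-\beta)$.

We define $y^0,\dots,y^n$. In the first $n$ steps $y^i$ is zero, except that it has reward $1$ at time $i+1$ if $i<n$. After time $n$ it has a constant reward $z_i$, chosen so that
\[
U(y^i)=\beta+iuB,\qquad\text{where } U(x):=\beta\sum_t\gamma^{t-1}x_t .
\]
The constant part contributes $z_i\beta\gamma^nH$ to $U$, and the contribution required lies in $[0,\beta+\ell]$. So $z_i\in[0,1]$ for large $H$. The list is nested, and the environment is its comb.

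If $x$ vanishes before time $k$ then $\gamma^{k-1}\du{k}\cdot x=U(x)+(1-\beta)\gamma^{k-1}x_k$. Hence for $1\le k\le i\le n$,
\begin{equation}\label{eq_gain}
\gamma^{k-1}\du{k}\cdot(y^i-y^{k-1})\le B\big(u(i-k+1)-1\big).
\end{equation}
Also $\du{1}\cdot(y^n-y^i)=uB(n-i)$ for $i\ge1$, while $\du{1}\cdot(y^n-y^0)=uBn-(1-\beta)$.

\emph{From survival to regret.} Let $y^I$ be the random outcome. For $1\le k\le n$ put
\[
S_k=P(I\ge k),\qquad Z_k=\sum_{i=k}^nS_i=E\big[(I-k+1)^+\big],\qquad Z_{n+1}=0 .
\]
Suppose that for some $\xi\ge0$,
\begin{equation}\label{eq_surv}
S_k\le uZ_k+\xi\qquad\text{for all }k\le n .
\end{equation}
As $S_k=Z_k-Z_{k+1}$, this says $(1-u)(uZ_k+\xi)\le uZ_{k+1}+\xi$. Therefore $uE[I]=uZ_1\le\xi(1-u)^{-n}=\xi e^\ell$, and the regret is at least
\begin{equation}\label{eq_reg}
uB(n-E[I])-1\ \ge\ B(un-\xi e^\ell)-1 .
\end{equation}

\emph{Part 2.} Let $A_k$ be the event that self $k$ is free and $I\ge k$. If self $k$ switches to stopping whenever it is free, the outcome becomes $y^{k-1}$ on $A_k$ and is unchanged elsewhere. This cannot be profitable, so (\ref{eq_gain}) gives
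\[
P(A_k)\le u\,E\big[(I-k+1)\mathbf 1_{A_k}\big]\le uZ_k .
\]
Since $S_k\le P(A_k)+\epsilon$, (\ref{eq_surv}) holds with $\xi=\epsilon=e^{-\ell}$. By (\ref{eq_reg}) the regret is at least $Bun-2$.

\emph{Part 1.} For large $H$ the best outcome for the first self is $y^n$, so an optimal plan begins with $n$ uses of \texttt{go}. Let $q_k$ be the probability that a free self $k$ stops after $k-1$ uses of \texttt{go}. We compute $S_k$ and $Z_k$ under the policy $\sigma$, so that $S_0=1$ and $S_k=S_{k-1}(1-q_k)$.

Fix $k$, and let $g_\theta$ be the expectation of $I-k+1$ after the first $k$ selves have played \texttt{go}, given $\theta$. Then $S_kg_0=Z_k$ and $g_1\le n$. If $q_k<1$ then \texttt{go} is optimal for self $k$. Writing $\rho$ for its belief, (\ref{eq_gain}) then gives
\begin{equation}\label{eq_go}
u\big((1-\rho)g_0+\rho g_1\big)\ge1 .
\end{equation}

Suppose first that $\eta>u$. If $q_i=1$ for all $k<i\le n$, then $g_0=1$ and $g_1\le1/\eta$. So (\ref{eq_go}) fails and $q_k=1$. By backward induction all $q_k=1$, and (\ref{eq_surv}) holds with $\xi=0$.

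Now suppose that $\eta\le u$. If $q_k=1$ then $S_k=0$. Otherwise, substituting (\ref{eq_belief}) into (\ref{eq_go}) gives
\[
(1-\epsilon)S_{k-1}(1-ug_0)\le\epsilon\eta\,(ug_1-1)\prod_{i<k}(1-\eta q_i)\le\epsilon u^2n .
\]
Multiplying by $(1-q_k)/(1-\epsilon)\le2$ shows that (\ref{eq_surv}) holds with $\xi=2\epsilon u^2n$. Since $u\le K/n$ and $n\ge H/K$, we have $\xi\le2\epsilon K^3/H=2e^{-\ell}$.

In both cases (\ref{eq_reg}) shows that the regret is at least $B(un-2)-1=(1-o(1))(1-\beta)K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_ratio}]
Write $V(h)=\w\cdot\Rw^\pi(h)$. We show by backward induction that
\[
\w\cdot\Rw_0(h)\ge\tfrac\beta4\,\rho(h)^\alpha V(h)\qquad\text{for all live }h .
\]
This suffices because $\rho\ge\epsilon/T$. After time $T$ both sides are zero.

Let $h=h_{<k}$ with $k\le T$, and use $q,\rho,\rho'$ as in (\ref{eq_update}). Put $Y=\frac\beta4(\rho')^\alpha V(h)$. The induction hypothesis gives $\w\cdot\Q_0(h,\pi(h))\ge Y$. If $\theta=1$, then all later selves up to time $T$ are bound with probability at least $(1-1/T)^T\ge1/4$, independently of the environment. So $\w\cdot\Q_1(h,\pi(h))\ge V(h)/4\ge Y/\beta$.

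Non-negative sequences $x$ that vanish before time $k$ satisfy $\beta\,\w\cdot x\le\du{k}\cdot x\le\w\cdot x$. Any breach played in equilibrium therefore has $\w$-value at least $\beta(1-\rho)Y+\rho Y$. It follows that
\[
\w\cdot\Rw_0(h)\ge\big(1-(1-\beta)q(1-\rho)\big)Y .
\]
Since $0<\alpha\le1$, Bernoulli's inequality and (\ref{eq_update}) give $(\rho/\rho')^\alpha\le1-(1-\beta)q(1-\rho)$. This completes the induction.
\end{proof}

\subsubsect{Calculations for Section 3}
Upper bounds on $\Lambda$ come from a choice of the $\lambda_k$. Lower bounds come from Lemma \ref{lem_chain}. In each chain below $x^1=x^0$, and we let the length tend to infinity.

\emph{Quasi-hyperbolic and hyperbolic.} In both cases $d^k_t=f_{t-k}$, where $f_0=1$ and $f$ is log-convex. Take $\lambda_k=f_{k-1}$. The tour for $t=m+1$ starts at $f_m$ and visits $f_if_{m-i}$ for $i=0,\dots,m$. This sequence is symmetric and log-convex, so it falls from $f_m$ to its middle value and then rises to $f_m$ again. Hence $\Lambda$ is at most the right side of (\ref{eq_hyp}). In the quasi-hyperbolic case this is $\sum_{m\ge2}\beta(1-\beta)\gamma^m=\beta(1-\beta)\gamma^2H$. The bound on $\Delta_k$ was shown in Corollary \ref{cor_qh}.

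For the lower bounds let $x^0$ be $0$ at times $1$ and $2$, and $1$ afterwards. A quasi-hyperbolic self $k\ge2$ trades the unit reward at time $k+1$ for $\beta\gamma$ at time $k$. The loss tends to $\beta\gamma^2H-\beta^2\gamma^2H$. A hyperbolic self $k=i+1\ge2$ trades the unit rewards at times $2i+1$ and $2i+2$ for $f_i+f_{i+1}$ at time $k$. This is a valid reward, because $f_1+f_2\le1$ when $\kappa\ge1$. The loss tends to $\sum_{m\ge2}f_m-\sum_{i\ge1}f_i(f_i+f_{i+1})$, which is (\ref{eq_hyp}).

\emph{Rounded geometric.} Taking $\lambda=\gamma^{k-1}$ gives $\Delta_k\le\delta H$. From time $k$ onwards, let $x^k$ equal $(1-\delta)^{k-1}$ at times $k,k+2,k+4,\dots$ and zero at the others. This defines a chain, since for $k\ge2$
\[
\du{k}\cdot x^k=\frac{(1-\delta)^{k-1}}{1-\gamma^2}\ge\frac{\gamma(1-\delta)^{k-1}}{1-\gamma^2}=\du{k}\cdot x^{k-1}.
\]
Its initial value is $1/(1-\gamma^2)\ge H/2$, and its limiting value is at most $\sum_k(1-\delta)^{k-1}=1/\delta$.

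\emph{Constant horizon.} We have $\Delta_k=\min\{k-1,m-k+1\}$ for $k\le m$, and $\Delta_k=0$ afterwards. Taking $\lambda_1=1$ and all other $\lambda_k=0$ gives $\Lambda\le m-1$. For equality, start with unit rewards at times $1,\dots,m$, and let each self $k=2,\dots,m$ move the reward at time $k$ to time $k+m-1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Table of Notation}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

{\small
\begin{tabular}{|l|p{10cm}|}
\hline
{\bf Symbol} & {\bf Description}\\
$\dm,\ \du{k},\ d^k_t$ & Discount matrix, vector of self $k$, and its weight on time $t$\\
$\w$ & Criterion used to measure regret\\
$\pi,\ \sigma$ & A plan, and a possibly randomised policy\\
$\Rw^\sigma(h)$ & Expected reward sequence of $\sigma$ from history $h$\\
$\Delta_k,\ \Delta$ & Distance of self $k$, and radius (Definition \ref{def_radius})\\
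$\Lambda$ & Tour length (Definition \ref{def_tour})\\
$\beta,\ \gamma,\ H$ & Present bias, discount rate, and horizon $1/(1-\gamma)$\\
$\theta,\ \epsilon$ & Hidden bit for firm resolve, and its prior probability\\
$\eta$ & Probability that a self is free when the resolve is firm\\
$q(h)$ & Probability that a free self breaches the plan at $h$\\
$\rho(h)$ & Belief of a free self at $h$ that the resolve is firm\\
$\Rw_\theta(h),\ \Q_\theta(h,a)$ & Expected reward sequences in the self-trust game\\
\hline
\end{tabular}
}

\end{document}
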